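\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Required Capital from a Short Rating History:\\ Student's Prediction Bound under Arbitrary Stationary Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When the number of dates $T$ is fixed, the usual estimators of the stochastic factor ordered Probit model of rating migrations have random limits, however many firms are observed. We show that the required capital can nevertheless be given a finite sample guarantee, without estimating the dynamics of the factor. Consider the probability that the next value of a stationary Gaussian sequence exceeds the mean of the previous $T$ values by more than $z$ sample standard deviations. We prove that its supremum over all autocorrelation functions is $[1+(1+z^2)/T]^{-(T-1)/2}$, up to absolute constant factors, for all $T\ge2$ and $z\ge1$. Thus arbitrary serial dependence multiplies Student's tail by a factor of order at most $\min(z,\sqrt T)$, and autoregressions close to a unit root attain this order. We also derive an explicit upper bound at every forecast horizon. It yields a capital rule whose unconditional breach probability is controlled for any numbers of firms and dates, provided that the factor is stationary and Gaussian. With $T=60$, the multiplier that guarantees the level $99.9\%$ lies between $3.81$ and $4.42$, whereas the standard formula uses $3.09$.
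\end{abstract}

\section{Introduction}

Under the internal-ratings-based approach, a bank holds enough capital to absorb its credit losses with probability $99.9\%$. The underlying model has a Gaussian systemic factor [Vasicek (1991)], and the capital is obtained by setting the standardized factor equal to its quantile, $3.09$. The same computation applies to the stochastic factor ordered Probit model, which describes migrations between all rating categories and allows the factor to be serially correlated [see Gagliardini, Gouri\'eroux (2005)].

The parameters are unknown and are estimated from a panel of $n$ firms over $T$ dates. Gagliardini, Gouri\'eroux (2014) obtain efficient estimators by the granularity approach, and Djogbenou, Gouri\'eroux, Jasiak, Bandehali (2021), henceforth DGJB, propose composite likelihood estimators. Both theories require $T$ to tend to infinity. DGJB point out that $T$ is small in practice, and that for fixed $T$ all these estimators converge to random limits, which depend on the realized factor path. They also warn that numerical choices made during estimation can be used to lower the capital, which they call statistical regulatory arbitrage.

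This leaves a basic question open: can the capital computed from a short history be guaranteed at all? The parameters give little reason for optimism. If the factor is persistent, the sample mean can be any number of sample standard deviations away from the true mean. A supervisor would moreover want the guarantee to hold when the assumed autoregressive dynamics is wrong.

This paper answers the question positively for every stationary Gaussian factor. The problem reduces to one about Student's prediction bound. Let $\bar x$ and $s$ be the sample mean and standard deviation of $x_1,\ldots,x_T$, and let $\alpha_T(z)$ be the supremum of $P[x_{T+1}>\bar x+zs]$ over all stationary Gaussian sequences. Our main result is that
\begin{equation}
\frac16\Big(1+\frac{1+z^2}{T}\Big)^{-(T-1)/2}\le\alpha_T(z)\le C\Big(1+\frac{1+z^2}{T}\Big)^{-(T-1)/2},\qquad T\ge2,\ z\ge1,
\end{equation}
where $C$ is an absolute constant. No mixing, ergodicity or spectral condition is imposed. For independent observations the probability is smaller, but only by a factor of order $\min(z,\sqrt T)$. The lower bound holds already in the AR(1) model of DGJB. Hence, up to a constant factor in the probability, protection against all Gaussian dynamics costs no more than protection against an unknown autoregressive coefficient.

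The reason is that a large prediction error is informative about the whole sample. For $x_{T+1}$ to be far from $\bar x$ while $s$ is small, the sequence has to be hard to predict at the scale of $s$. By stationarity it was at least as hard to predict at every earlier date, and then a small value of $s$ is very unlikely.

We complement (1.1) by a bound with explicit constants that covers every forecast horizon. We then construct a capital rule, valid for finite $n$, that uses neither a likelihood function nor an optimization. The guarantees are unconditional, that is, averaged over the history and the future. They rely on joint normality, and we show that normal margins are not sufficient.

The paper is organized as follows. Section 2 presents the model, defines the breach probability and reviews the literature. Section 3 contains the explicit bound and the exact order (1.1). Section 4 derives the capital rules. Section 5 gives numerical values and Section 6 concludes. The proofs are gathered in Appendices A--C. The letter $C$ denotes absolute constants, whose values may change from line to line.

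\section{The Stochastic Factor Ordered-Probit Model}

\subsection{The State-Space Representation}

The rating $y_{i,t}$ of firm $i$ takes values $1,\ldots,K$, from the best to the worst. A firm rated $j$ at date $t-1$ receives the latent score
\[
y^*_{i,t}=\delta_j+\beta_jf_t+\sigma_ju_{i,t},\qquad\sigma_j>0,
\]
where $u_{i,t}$ is standard normal. It is rated $k$ at date $t$ if $c_k\le y^*_{i,t}<c_{k+1}$, with $-\infty=c_1<\cdots<c_{K+1}=+\infty$. This applies to $j=1,\ldots,J$, where $J=K-1$ if default is absorbing and $J=K$ otherwise. Given $f_t$, the probability of moving from $j$ to rating $k$ or worse is
\begin{equation}
F_{jk}(f_t)=\Phi(x_{jk,t}),\qquad x_{jk,t}=\frac{\delta_j+\beta_jf_t-c_k}{\sigma_j},\qquad k=2,\ldots,K.
\end{equation}
We observe the transitions at dates $t=1,\ldots,T$, with $T\ge2$.

\medskip
\noindent\textbf{Assumption A.1:} Given the factor path and the panel up to date $t-1$, the firms rated $1,\ldots,J$ at that date migrate independently, with probabilities (2.1).

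\medskip
\noindent\textbf{Assumption A.2:} The process $(f_t)$ is stationary and Gaussian.

\medskip
\noindent\textbf{Assumption A.3:} The factor is scalar and $\beta_j\ge0$ for all $j$.

\medskip
Assumption A.1 allows for new firms and does not require a stationary population. Assumption A.2 includes the AR(1) factor of DGJB, as well as seasonal, long memory and nonergodic factors. When Assumption A.3 is dropped, $f_t$ may be a vector and $\beta_jf_t$ denotes a scalar product.

\subsection{The Stressed Migration Matrix and the Breach Probability}

For a sequence $x=(x_t)$, we write
\[
\bar x=\frac1T\sum_{t=1}^Tx_t,\qquad s^2=s^2(x)=\frac1T\sum_{t=1}^T(x_t-\bar x)^2 .
\]
Suppose first that $n$ is infinite. Then the $x_{jk,t}$ are observed, and under Assumption A.3
\begin{equation}
\Phi\big(\bar x_{jk}+z\,s(x_{jk})\big)=F_{jk}\big(\bar f+z\,s(f)\big).
\end{equation}
We call (2.2) the stressed migration matrix with multiplier $z$. The first step of the granularity approach normalizes the factor values to have sample mean zero and sample variance one. Therefore (2.2) is also the fitted model, taken at its random limit and evaluated at the factor value $z$.

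If $f_{T+1}\le\bar f+zs(f)$, then all the probabilities $F_{jk}(f_{T+1})$ are at most their stressed values. Otherwise, they exceed them in every class with $\beta_j>0$. We call the second event a breach.

Let $\mathcal G$ be the class of Gaussian sequences with constant mean and stationary increments. It contains all stationary Gaussian sequences and also the random walk. For a horizon $h\ge1$, define
\begin{equation}
\alpha_{T,h}(z)=\sup P[x^*>\bar x+zs],
\end{equation}
where the supremum is over $x\in\mathcal G$ and over all convex combinations $x^*$ of $x_{T+1},\ldots,x_{T+h}$ with nonrandom weights. From now on $\alpha_T=\alpha_{T,1}$. We denote by $\alpha_T^{AR}$ the same supremum over stationary Gaussian AR(1) sequences. Bounds from above on $\alpha_T$ and from below on $\alpha^{AR}_T$ apply to every intermediate class, in particular to the stationary class used in (1.1).

\subsection{Prediction Bounds in the Literature}

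\subsubsection{Independent Observations}

For independent normal observations, $\sqrt{(T-1)/(T+1)}\,(x_{T+1}-\bar x)/s$ has Student's distribution with $T-1$ degrees of freedom [Fisher (1935)]. Gerrard, Tsanakas (2011) and Pitera, Schmidt (2018) use pivots of this type to correct capital for estimation error, with the same unconditional criterion as ours. Tarashev (2010) measures the effect of parameter uncertainty on credit capital.

The result closest in spirit to (1.1) is that of Bakirov, Sz\'ekely (2006), applied in econometrics by Ibragimov, M\"uller (2010). At conventional levels, Student's test remains valid for independent normal observations with arbitrary unequal variances.

\subsubsection{Serially Dependent Observations}

For tests on the mean, there is no counterpart under unrestricted serial correlation. The usual autocorrelation robust tests can have size one [see Preinerstorfer, P\"otscher (2016)].

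For prediction, Barndorff-Nielsen, Cox (1996) and Kabaila, Syuhada (2008) correct the coverage in parametric models by expansions in $T$. M\"uller, Watson (2016) construct long-run prediction sets that are asymptotically valid over a parametric family of low-frequency spectra. Frei, Wunsch (2018) reduce the bias that autocorrelation and short samples cause in estimated default correlations.

Finite sample results are available for conformal prediction, without normality. Barber, Pananjady (2025) bound its loss of coverage by $\min_\tau\{\tau/(T+1)+2\beta(\tau)\}$, where the $\beta(\tau)$ are mixing coefficients. This bound is not uniformly small over persistent factors. In addition, the conformal bound at level $99.9\%$ is infinite when $T<999$. We are not aware of an earlier finite sample bound on (2.3).

\section{Finite Sample Properties of the Breach Probability}

\subsection{Quadratic Forms and Prediction Errors}

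Let $(Z,e)$ be a centered and nondegenerate Gaussian vector, with $Z\in\mathbb R^m$ and $e\in\mathbb R$. Let $g_1,\ldots,g_m$ be the eigenvalues of the covariance matrix of $Z$, and let $\varepsilon$ be an independent standard normal vector. For $u\ge0$, define
\[
D(u)=\prod_{i}(1+ug_i),\qquad N(u)=\sum_i\frac{ug_i}{1+ug_i},\qquad a(u)=\Var\big(\sqrt u\,e\ \big|\ \sqrt u\,Z+\varepsilon\big).
\]

\begin{lemma}
The function $a$ increases continuously from $0$ to $\infty$. Fix $\kappa>0$, define $u_0$ by $a(u_0)=\kappa$, and set $\Pi=P[e^2>\kappa|Z|^2]$ and $G_u=D(u)[1-a(u)/\kappa]$. Then:

i) $\displaystyle \Pi=\frac1\pi\int_{u_0}^\infty\frac{du}{u\sqrt{D(u)[a(u)/\kappa-1]}}$;

ii) $\Pi\le\pi^{-1}\arcsin(G_u^{-1/2})$, whenever $G_u>1$;

iii) $\Pi\le C\,G_u^{-1/2}/\max\{1,N(u)\}$, for all $0<u<u_0$.
\end{lemma}
\textbf{Proof}. See Appendix A.1.

\medskip
We apply Lemma 1 with $e=x^*-\bar x$ and $\kappa=z^2/T$, and with $Z$ a vector of $T-1$ orthonormal contrasts of $x_1,\ldots,x_T$. Then $|Z|^2=Ts^2$ and, by symmetry,
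\begin{equation}
P[x^*>\bar x+zs]=\Pi/2 .
\end{equation}
For upper bounds we may assume that $(Z,e)$ is nondegenerate. Indeed, adding a small independent Gaussian white noise keeps $x$ in $\mathcal G$. The event in (3.1) is open, so its probability is at most the lower limit of the perturbed probabilities.

Stationarity enters through the auxiliary sequence $w_t=\sqrt u\,x_t+\varepsilon_t$, where $(\varepsilon_t)$ is an independent standard Gaussian white noise. Let $\mathcal F_t$ be generated by the increments of $w_1,\ldots,w_t$, and put
\[
r_t=\Var(w_{t+1}-w_t\mid\mathcal F_t),\qquad t\ge1 .
\]
Let $\Gamma_t$ be the covariance matrix of $t-1$ orthonormal contrasts of $x_1,\ldots,x_t$, and let $D_t=\det(I+u\Gamma_t)$, with $D_1=1$. Thus $D(u)=D_T$.

\begin{lemma}
For $x\in\mathcal G$:

i) $tD_t=r_1\cdots r_{t-1}$ and $r_1\ge r_2\ge\cdots$. In particular,
\[
TD_T\ge jD_j\,r_T^{\,T-j}\ge j\,r_T^{\,T-j},\qquad j=1,\ldots,T;
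\]

ii) $a(u)\le(r_T-1)\,r_T^{\,h-1}-1/T$, with equality when $h=1$.
\end{lemma}
\textbf{Proof}. See Appendix A.2.

\medskip
The identity in i) is the chain rule for Gaussian entropy. It plays the part of Duncan's (1970) formula, which expresses mutual information as a cumulated filtering error.

\subsection{An Explicit Bound}

In the rest of the paper,
\[
R=1+\frac{1+z^2}{T}.
\]
By Lemma 1 and the case $h=1$ of Lemma 2 ii), $r_T$ takes every value $r>1+1/T$ as $u$ varies. For the corresponding $u$,
\begin{equation}
1-\frac{a(u)}\kappa\ge\frac T{z^2}\big[R-1-(r-1)r^{h-1}\big].
\end{equation}
When the right-hand side is positive, we multiply it by the bound $D(u)\ge(j/T)r^{T-j}$. The resulting lower bound on $G_u$ does not depend on the process. Lemma 1 ii) and (3.1) then prove the following result.

\begin{proposition}
For $T\ge2$, $h\ge1$ and $z>0$, let
\[
G=\sup\Big\{\frac j{z^2}\,r^{T-j}\big[R-1-(r-1)r^{h-1}\big]:\ j\in\{1,\ldots,T\},\ r>1+\frac1T\Big\}.
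\]
If $G>1$, then
\[
\alpha_{T,h}(z)\le\frac1{2\pi}\arcsin\big(G^{-1/2}\big).
\]
\end{proposition}

Any pair $(j,r)$ with a value above one gives a valid bound. An inaccurate maximization can therefore only make the bound more conservative.

Let $z_{T,h}(\alpha)=\inf\{z>0:\alpha_{T,h}(z)\le\alpha\}$ be the multiplier needed for level $\alpha$.

\begin{corollary}
If $\alpha\to0$ and $h\log(1/\alpha)/T\to0$, then $z_{T,h}(\alpha)/\Phi^{-1}(1-\alpha)\to1$.
\end{corollary}
\textbf{Proof}. See Appendix B.1.

\medskip
Far in the tail, the multiplier is thus equivalent to the one used when the distribution of the factor is known. The history only has to be long compared with $h\log(1/\alpha)$.

\subsection{The Exact Order}

At horizon one, the worst case can be determined up to a constant factor.

\begin{proposition}
There is an absolute constant $C$ such that, for all $T\ge2$ and $z\ge1$,
\[
\frac16\,R^{-(T-1)/2}\ \le\ \underline\alpha_T(z)\ \le\ \alpha_T^{AR}(z)\ \le\ \alpha_T(z)\ \le\ C\,R^{-(T-1)/2},
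\]
where
\[
\underline\alpha_T(z)=\frac{z\,(1+1/R)^{3/2}\,R^{-(T-1)/2}}{\sqrt{2\pi\,[1+(T+3/2)(R-1)]}} .
\]
\end{proposition}
\textbf{Proof}. See Appendices B.2 and B.3.

\medskip
Several comments are in order.

\medskip
\noindent(a) For independent observations, the breach probability is a Student tail, of order $R^{-(T-1)/2}/\min(z,\sqrt T)$. The worst serial dependence multiplies it by a factor of order exactly $\min(z,\sqrt T)$.

\medskip
\noindent(b) The lower bound comes from autoregressive coefficients tending to one. The random walk is therefore least favorable in $\mathcal G$, up to a constant factor.

\medskip
\noindent(c) A longer history does not remove the problem with the standard multiplier. As $T\to\infty$,
\[
\underline\alpha_T(z)\to\frac2{\sqrt\pi}\,\frac z{\sqrt{z^2+2}}\,e^{-(z^2+1)/2},
\]
which exceeds $0.5\%$ at $z=3.09$.

\medskip
\noindent(d) Prediction behaves very differently from estimation. In the AR(1) model with fixed $T$, the ratio $|\bar x-Ex_t|/s$ tends to infinity in probability as the autoregressive coefficient tends to one. The estimated distribution of the factor can be arbitrarily wrong while the breach probability stays below the bound in Proposition 1.

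\medskip
\noindent(e) Stationarity with normal margins is not enough. Let $U$ be uniform on $[0,1]$ and let $V$ be independent and uniform on $\{0,\ldots,M-1\}$. Put
\[
x_t=\Phi^{-1}\big(\{U+\eta\lambda^{V_t}\}\big),\qquad V_t=(t+V)\bmod M,
\]
where $\{\cdot\}$ is the fractional part and $\lambda>z+1$. This sequence is stationary with standard normal margins. With probability $1-T/M$, the integers $V_1,\ldots,V_{T+1}$ are consecutive. On this event, $(x_{T+1}-\bar x)/s$ converges as $\eta\downarrow0$ to a limit that is at least $\lambda-1$. The breach probability can thus be arbitrarily close to one.

\section{Required Capital}

\subsection{A Finite Number of Firms}

With finitely many firms, the $x_{jk,t}$ are observed with error and the portfolio carries idiosyncratic risk. Fix $\epsilon\in(0,1)$, and let $n_{j,t-1}$ be the number of firms rated $j$ at date $t-1$. The capital is computed in three steps.

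\medskip
i) For each $(j,k,t)$, count how many of these firms are rated $k$ or worse at date $t$. Form the Clopper--Pearson (1934) interval for $F_{jk}(f_t)$ with error probability $\epsilon/[J(K-1)T]$, or take $[0,1]$ if the class is empty. Write its image under $\Phi^{-1}$ as $m_{jk,t}\pm d_{jk,t}$.

\medskip
ii) Set
\[
x^+_{jk}=\bar m_{jk}+z\,s(m_{jk})+\Big[\frac{1+z^2}T\sum_{t=1}^Td_{jk,t}^2\Big]^{1/2},\qquad F^+_{jk}=\min_{2\le l\le k}\Phi(x^+_{jl}),
\]
with $x^+_{jk}=+\infty$ if one of the $T$ images is unbounded. The $F^+_{jk}$ are nonincreasing in $k$, so they define a migration matrix.

\medskip
iii) Let the loss be $\mathcal L=\sum_i\ell_i(y_{i,T+1})$, where the sum is over the firms rated $1,\ldots,J$ at date $T$. The functions $\ell_i$ are nondecreasing and may depend in any way on the observed history. The capital $\mathcal C$ is the $(1-\epsilon)$-quantile of this loss when the firms migrate independently according to $F^+$.

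\begin{proposition}
Under Assumptions A.1--A.3, for any parameter value, any number of firms, $T\ge2$ and $z>0$,
\[
P[\mathcal L>\mathcal C]\le\alpha_T(z)+2\epsilon .
\]
Under Assumptions A.1--A.2 alone, with any number of factors, the bound is $J\alpha_T(z)+2\epsilon$. In both cases, if $T$ and $z$ are fixed and $\log(2/\epsilon)/\min_{j,t}n_{j,t-1}\to0$ in probability, then $F^+_{jk}$ converges in probability to $\Phi(\bar x_{jk}+zs(x_{jk}))$.
\end{proposition}
\textbf{Proof}. See Appendix C.1.

\medskip
The bank may choose its exposures after seeing the data, and no step involves an approximated likelihood. The correction for finite $n$ is conservative for rare transitions, because an empty cell gives an unbounded interval. The proof applies unchanged if $F^+_{jk}$ is replaced by the supremum of (2.2) over all parameters and factor paths compatible with the intervals. This is sharper, but it requires an optimization.

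\subsection{Other Forecasting Rules}

The bound $\bar x+zs$ is a through-the-cycle rule. In this section $x$ is an observed stationary Gaussian sequence, such as one of the $x_{jk}$ when $n$ is infinite.

A point-in-time rule is obtained by applying Proposition 1 to a filtered series $x_t-\sum_{l=1}^p\varphi_lx_{t-l}$. For any fixed coefficients this series is stationary and Gaussian, whether or not $x$ is autoregressive. Suppose that the bank selects, after seeing the data, the most favorable of $M$ filters of order $p\le T-2$ listed in advance. By the union bound, the breach probability is at most $M\alpha_{T-p}(z)$.

When the history is long, our bound can also serve as a fallback for an arbitrary rule. Let $q_t=\psi(x_{t-p},\ldots,x_{t-1})$, where $\psi$ is any measurable function fixed in advance. For instance, $\psi$ may be a plug-in quantile computed with any numerical method. Choose $0<\alpha_0<\alpha$, a multiplier $z$ with $\alpha_T(z)\le\alpha-\alpha_0$, and an integer $\tau$ with $1\le\tau\le T-p+1$. Define
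\[
q=\begin{cases}q_{T+1},&\text{if $x_t>q_t$ at fewer than $\lfloor\alpha_0\tau\rfloor$ of the dates $T-\tau+2,\ldots,T$,}\\ \bar x+zs,&\text{otherwise.}\end{cases}
\]

\begin{proposition}
For every stationary Gaussian sequence and every $\psi$, we have $P[x_{T+1}>q]\le\alpha$. If moreover $x$ is ergodic and $P[x_t>q_t]<\alpha_0$, then $P[q=q_{T+1}]\to1$ as $\tau\to\infty$, with $p$ and $\psi$ fixed.
\end{proposition}
\textbf{Proof}. See Appendix C.2.

\medskip
No choice of $\psi$ can break the guarantee, and a sufficiently prudent $\psi$ is eventually used without a surcharge. Reacting to past breaches is the idea behind regulatory backtesting and adaptive conformal inference [Gibbs, Cand\`es (2021)]. Proposition 1 supplies a fallback that is finite for every $T\ge2$.

\section{Numerical Results}

Table 1 evaluates the bounds for $\alpha=0.1\%$ and $h=1$. The first row is the exact multiplier for an independent factor. The values in the second row satisfy $\underline\alpha_T(z)>0.1\%$. Those in the third row satisfy the bound of Proposition 1 at level $0.1\%$, with $j=1,4,7,14$ respectively and $r=R(T-j)/(T-j+1)$. The last column gives the limits as $T\to\infty$, where $j\sim T/z^2$ and $r=1+z^2/T$ yield $\liminf G\ge e^{z^2-1}/z^4$.

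\begin{table}[h]
\centering
\caption{Multipliers for the Level $99.9\%$}
\medskip
\begin{tabular}{l|c|c|c|c|c}\hline\hline
$T$&20&60&120&240&$\infty$\\\hline\hline
Exact for an independent factor&3.76&3.29&3.19&3.14&3.09\\
Too small for some AR(1) factor&4.32&3.81&3.69&3.64&3.59\\
Sufficient for all stationary Gaussian factors&5.18&4.42&4.26&4.18&4.10\\\hline\hline
\end{tabular}
\end{table}

The smallest valid multiplier lies between the last two rows, which differ by at most $20\%$. At $T=60$, the standard multiplier has a breach probability above $0.75\%$ for a sufficiently persistent AR(1) factor, even with infinitely many firms.

The effect on capital is large. With a fitted default probability of $1\%$ and a fitted asset correlation of $0.2$, the stressed default rate is about $15\%$ for $z=3.09$, $24\%$ for $z=3.81$ and $35\%$ for $z=4.42$. The increase to $24\%$ cannot be avoided by a rule with a fixed multiplier, as long as the autoregressive coefficient is unrestricted.

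\section{Conclusion}

The random limits of the estimators in a short panel do not prevent a guarantee on the required capital. For a stationary Gaussian factor, Student's prediction bound keeps its tail behavior under any autocorrelation, up to a factor of order $\min(z,\sqrt T)$, and this order is exact. The explicit version of the bound gives a capital rule for any numbers of firms and dates, which does not depend on a model for the factor dynamics.

We have not determined the best constant in Proposition 2, nor the exactly least favorable process. For horizons $h>1$, we have an explicit upper bound but not the exact order.

\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Appendix A: Proof of Lemmas 1 and 2}

\subsection{Proof of Lemma 1}

After a rotation, the components of $Z$ are independent with variances $g_i$. Write $e=\sum_ib_iZ_i+\xi$, where $\xi$ is independent of $Z$ and has variance $\sigma^2>0$. Then
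\begin{equation}
a(u)=u\sigma^2+\sum_ib_i^2\frac{ug_i}{1+ug_i},
\end{equation}
which increases continuously from $0$ to $\infty$.

We have $E\exp(-u|Z|^2/2)=D(u)^{-1/2}$. Under the law tilted by $\exp(-u|Z|^2/2)$, the variable $e$ is $N(0,a(u)/u)$. Hence
\begin{equation}
E\exp\big[\tfrac u2\big(e^2/\kappa-|Z|^2\big)\big]=G_u^{-1/2},\qquad0\le u<u_0,
\end{equation}
and the expectation is infinite for $u\ge u_0$.

The quadratic form $e^2/\kappa-|Z|^2$ has one positive and $m$ negative eigenvalues. By (A.2), it is distributed as $(\zeta_0^2-\sum_i\omega_i\zeta_i^2)/u_0$, where the $\zeta_i$ are independent standard normal variables and $\omega_i>0$. Put $H(y)=\prod_i(1+\omega_iy)$. Comparing the moment generating functions gives
\begin{equation}
(1-y)H(y)=D(yu_0)\,[1-a(yu_0)/\kappa].
\end{equation}
This holds first for $0\le y<1$, and then for all $y\ge0$ because both sides are polynomials.

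Craig's (1991) formula states that $P[\zeta_0^2>v]=\frac2\pi\int_0^{\pi/2}\exp[-v/(2\sin^2\theta)]\,d\theta$ for $v\ge0$. Taking $v=\sum_i\omega_i\zeta_i^2$ and then expectations, we get
\begin{equation}
\Pi=\frac2\pi\int_0^{\pi/2}H(1/\sin^2\theta)^{-1/2}\,d\theta .
\end{equation}

\noindent i) Substitute $u=u_0/\sin^2\theta$ in (A.4) and use (A.3). This is the classical inversion formula of Smirnov, in the case of one positive eigenvalue.

\medskip
\noindent ii) If $G_u>1$, then $y_0=u/u_0\in(0,1)$ and $H(y_0)=G_u/(1-y_0)$. The polynomial $H$ has positive coefficients and $H(0)=1$. Thus $H(y)\ge1+\omega y$ for $y\ge y_0$, where
\[
\omega=\frac{H(y_0)-1}{y_0}=\frac{G_u-1}{y_0}+\frac{G_u}{1-y_0}\ge\big(\sqrt{G_u-1}+\sqrt{G_u}\big)^2
\]
by the Cauchy--Schwarz inequality. By (A.4),
\[
\Pi\le P[\zeta_0^2>\omega\zeta_1^2]=\frac2\pi\arctan(\omega^{-1/2})\le\frac2\pi\arctan\big(\sqrt{G_u}-\sqrt{G_u-1}\big).
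\]
The half-angle formula shows that the last expression equals $\pi^{-1}\arcsin(G_u^{-1/2})$.

\medskip
\noindent iii) By (A.2) and Markov's inequality, $\Pi\le G_u^{-1/2}$. So we may assume that $N=N(u)\ge1$. Again let $y_0=u/u_0$. By (A.1) and (A.3),
\[
H(y)=D(yu_0)\,\frac{u_0}\kappa\Big[\sigma^2+\sum_i\frac{b_i^2g_i}{(1+u_0g_i)(1+yu_0g_i)}\Big].
\]
The bracket multiplied by $y$ is increasing in $y$. Moreover, $N(\cdot)$ is the derivative of $\log D$ with respect to $\log u$, and it is increasing. Therefore $H(y)\ge H(y_0)(y/y_0)^{N-1}$ for $y\ge y_0$, and (A.4) gives
\[
\Pi\le G_u^{-1/2}\,\big[(1-y_0)y_0^{N-1}\big]^{1/2}\,\frac2\pi\int_0^{\pi/2}\sin^{N-1}\theta\,d\theta .
\]
The bracket is at most $\int_{y_0}^1y^{N-1}dy\le1/N$, and the integral over $\theta$ is at most $C/\sqrt N$. \hfill$\square$

\subsection{Proof of Lemma 2}

\noindent i) The orthonormal contrasts of $w_1,\ldots,w_t$ have covariance matrix $I+u\Gamma_t$. The $t-1$ increments are obtained from them by a square matrix $B$. The matrix $BB'$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it, and its determinant is $t$. Hence the covariance matrix of the increments has determinant $tD_t$. This determinant is also the product $r_1\cdots r_{t-1}$ of the successive conditional variances.

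The increments are stationary, and conditioning on one more past increment cannot increase a Gaussian conditional variance. Thus $r_t$ is nonincreasing. The last claim follows, since $D_j\ge1$.

\medskip
\noindent ii) For $v>t$, let $A(v,t)=\Var(\sqrt u\,x_v-w_1\mid\mathcal F_t)$. Since $\varepsilon_{t+1}$ is independent of $x$ and of $w_1,\ldots,w_t$, we have $A(t+1,t)=r_t-1$.

Let $v>t+1$. Passing from $\mathcal F_t$ to $\mathcal F_{t+1}$ adds the observation
\[
w_{t+1}-w_1=(\sqrt u\,x_{t+1}-w_1)+\varepsilon_{t+1},
\]
whose conditional variance is $r_t$. By the Cauchy--Schwarz inequality, its squared conditional covariance with $\sqrt u\,x_v-w_1$ is at most $A(v,t)(r_t-1)$. Therefore
\[
A(v,t+1)\ge A(v,t)\Big(1-\frac{r_t-1}{r_t}\Big)=\frac{A(v,t)}{r_t}.
\]
Iterating and using i), we obtain $A(T+l,T)\le(r_T-1)r_T^{\,l-1}$ for all $l\ge1$. The triangle inequality for conditional standard deviations then gives
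\[
\Var(\sqrt u\,x^*-w_1\mid\mathcal F_T)\le(r_T-1)r_T^{\,h-1},
\]
with equality if $h=1$.

We may replace $w_1$ by $\bar w$ on the left, because their difference is $\mathcal F_T$-measurable. Now $\sqrt u\,x^*-\bar w=\sqrt u\,e-\bar\varepsilon$. The mean $\bar\varepsilon$ is independent of $x$ and of the contrasts of $\varepsilon_1,\ldots,\varepsilon_T$. Hence the left-hand side equals $a(u)+1/T$. \hfill$\square$

\section{Appendix B: Proof of Corollary 1 and Proposition 2}

\subsection{Proof of Corollary 1}

Fix $\eta>0$ and put $z^2=(2+4\eta)\log(1/\alpha)$ and $\Lambda=(2+2\eta)\log(1/\alpha)$. In Proposition 1, take $r=1+\Lambda/T$ and $j=\lceil T/z^2\rceil$. Since $r^{h-1}\to1$, we eventually have $\Lambda r^{h-1}\le z^2$, and then
\[
G\ge z^{-4}r^{T-j}=z^{-4}e^{(1-o(1))\Lambda}.
\]
Thus $G^{-1/2}\le z^2\alpha^{1+\eta-o(1)}$, and $\alpha_{T,h}(z)\le\alpha$ eventually. As $\eta$ is arbitrary and $\Phi^{-1}(1-\alpha)^2\sim2\log(1/\alpha)$, the upper limit of the ratio is at most one.

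Conversely, let the $x_t$ be independent standard normal variables. Then $x_{T+1}-\bar x$ is independent of $s$ and has variance above one, while $Es^2\le1$. The function $v\mapsto1-\Phi(z\sqrt v)$ is convex and decreasing. By Jensen's inequality, $\alpha_{T,h}(z)\ge1-\Phi(z)$. \hfill$\square$

\subsection{Proof of the Upper Bound in Proposition 2}

If $z^2\le3$, then $R^{(T-1)/2}\le e^2$ and there is nothing to prove. Assume that $z^2>3$, and set
\[
L=\min(z^2,T),\qquad j=\lceil T/L\rceil\le T-1,\qquad r=R(1-1/T).
\]
Since $z^2>(T+1)/(T-1)$, we have $r>1+1/T$. Choose $u$ such that $r_T=r$, and define
\[
V=\frac{TD_T}{j\,r^{T-j}} .
\]
By Lemma 2 i), $V\ge1$. The proof shows that either $V$ or $N(u)$ is large enough to improve on Proposition 1.

\medskip
\noindent(a) \emph{Reduction.} For $h=1$, (3.2) is an equality and gives $1-a(u)/\kappa=R/z^2\ge1/L$. Moreover $j/T\ge1/L$ and $(1-1/T)^{T-j}\ge e^{-1}$. Finally $R^{j-1}\le e^2$, because either $j=1$, or $L=z^2$ and $j-1<T/z^2$. Hence
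\[
G_u\ge\frac{V\,R^{T-1}}{e^3L^2}.
\]
Put $M=2\max\{1,N(u)\}$. By Lemma 1 iii), it is sufficient to prove that
\begin{equation}
L/M\le C\sqrt V .
\end{equation}
This is obvious if $L\le60$ or $M>L/4$. We assume from now on that $L>60$ and $M\le L/4$.

\medskip
\noindent(b) \emph{Bound on the increments.} By Lemma 2 i), $TD_T\ge(j+1)D_{j+1}r^{T-j-1}$. Therefore
\[
\tr(u\Gamma_{j+1})\le D_{j+1}\le Vr .
\]
Let $\gamma(l)=uE(x_{t+l}-x_t)^2$. Subtracting the mean of $x_1,\ldots,x_{j+1}$ from both terms of each difference, we get, for $1\le l\le(j+1)/2$,
\[
(j+1-l)\gamma(l)=uE\sum_{t=1}^{j+1-l}(x_{t+l}-x_t)^2\le4\tr(u\Gamma_{j+1}).
\]
Thus $\gamma(l)\le8Vr/j$ for these lags. An arbitrary lag $l$ is a sum of at most $1+2l/j$ such lags, and $\sqrt\gamma$ is subadditive. Hence
\begin{equation}
\gamma(l)\le\frac{8Vr}j\Big(1+\frac{2l}j\Big)^2,\qquad l\ge1 .
\end{equation}

\noindent(c) \emph{Bound on the eigenvalues.} Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $u\Gamma_T$, completed by zeros. For an integer $1\le k\le L$, split $\{1,\ldots,T\}$ into at most $k$ intervals of length at most $\lceil T/k\rceil$. Within an interval, all lags are at most $T/k\le jL/k$.

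Replace each $x_t$ by the first value in its interval. By (B.2), the expected squared distance from $\sqrt u\,(x_t-\bar x)_{t\le T}$ to the vectors that are constant on each interval is at most
\[
T\cdot\frac{72Vr}j\Big(\frac Lk\Big)^2\le\frac{72VrL^3}{k^2}.
\]
The closest such vector has mean zero, so it lies in a fixed subspace of dimension at most $k-1$. By the optimality of principal components, $\sum_{i\ge k}\lambda_i\le72VrL^3/k^2$. Take $k=\lceil i/2\rceil$. At least $k$ terms of this sum are not smaller than $\lambda_i$, and so
\begin{equation}
\lambda_i\le576\,Vr\,(L/i)^3,\qquad1\le i\le L .
\end{equation}

\noindent(d) \emph{Comparison of two bounds on $D_T$.} Recall that $\sum_i\lambda_i/(1+\lambda_i)\le M/2$. Hence at most $M$ eigenvalues exceed one, and the others contribute at most $M$ to $\log D_T=\sum_i\log(1+\lambda_i)$. By (B.3),
\[
\log D_T\le M+\int_0^M\log\big[1152\,Vr(L/y)^3\big]dy=M\log r+M\log\big[1152\,e^4V(L/M)^3\big].
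\]
On the other hand, $\log D_T\ge(T-j)\log r-\log L$. We have $T-j-M\ge T/2$ and
\[
T\log r\ge T\log(1+L/T)-2\ge L\log2-2 .
\]
Therefore, since $L>60$,
\[
M\log\big[1152\,e^4V(L/M)^3\big]\ge\frac{L\log2}2-1-\log L\ge\frac L4 .
\]
This reads $L/M\le4\log(1152\,e^4V)+12\log(L/M)$. It implies $L/M\le C(1+\log V)$, and (B.1) follows. \hfill$\square$

\subsection{Proof of the Lower Bounds in Proposition 2}

Let $f$ be a stationary Gaussian AR(1) sequence with unit variance and coefficient $\rho$. As $\rho\to1$, the finite-dimensional distributions of $(f_t-f_1)/\sqrt{1-\rho^2}$ converge to those of a random walk with standard normal steps. The breach event is open and invariant under changes of location and scale. Thus $\alpha_T^{AR}(z)\ge\Pi/2$, where $\Pi$ is computed for this random walk.

Put $u=2\cosh b-2$, so that $du/u=\coth(b/2)\,db$. The covariance matrix of the increments of $w$ is tridiagonal, with $2\cosh b$ on the diagonal and $-1$ next to it. The three-term recursion for its determinants gives
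\[
D_T=\frac{\sinh(Tb)}{T\sinh b}\le\frac{e^{Tb}}{2T\sinh b},\qquad r_T=\frac{\sinh((T+1)b)}{\sinh(Tb)}\ge e^b .
\]
The function $y\coth y$ has derivative at most one. Hence
\[
\frac{d\log r_T}{db}=(T+1)\coth((T+1)b)-T\coth(Tb)\le1 .
\]
Let $b_0$ correspond to $u_0$, that is, to $r_T=R$. Then $b_0\le\log R$. For $b=b_0+y$ with $y>0$,
\[
\frac{a(u)}\kappa-1=\frac T{z^2}(r_T-R)\le\frac{TR}{z^2}(e^y-1)\le\frac{TR}{z^2}\,ye^y .
\]
By Lemma 1 i),
\[
\Pi\ge\frac z{\pi\sqrt R}\int_0^\infty\frac{g(b_0+y)}{\sqrt{ye^y}}\,dy,\qquad g(b)=e^{-(T-1)b/2}\,\frac{(1+e^{-b})^{3/2}}{(1-e^{-b})^{1/2}} .
\]
The function $g$ is decreasing, so we may replace $b_0$ by $\log R$. We then use
\[
1+e^{-y}/R\ge(1+1/R)e^{-y/2},\qquad1-e^{-y}/R\le(R-1+y)/R,
\]
and obtain
\[
\Pi\ge\frac z\pi\,R^{-(T-1)/2}(1+1/R)^{3/2}\int_0^\infty\frac{e^{-(T+3/2)y/2}}{\sqrt{y\,(R-1+y)}}\,dy .
\]
The measure $y^{-1/2}e^{-(T+3/2)y/2}dy$ has mass $\sqrt{2\pi/(T+3/2)}$ and, once normalized, mean $1/(T+3/2)$. By Jensen's inequality, the integral is at least $\sqrt{2\pi/[1+(T+3/2)(R-1)]}$. This proves that $\Pi/2\ge\underline\alpha_T(z)$.

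Finally, for $T\ge2$ and $z\ge1$,
\[
1+(T+3/2)(R-1)\le1+\tfrac74(1+z^2)\le\tfrac92z^2 .
\]
Thus $\underline\alpha_T(z)\ge(9\pi)^{-1/2}R^{-(T-1)/2}\ge\frac16R^{-(T-1)/2}$. \hfill$\square$

\section{Appendix C: Proof of Propositions 3 and 4}

\subsection{Proof of Proposition 3}

Given the factor path and the past, each count in step i) is binomial by Assumption A.1. Hence the event $E_1$ that all the intervals cover their targets has probability at least $1-\epsilon$.

On $E_1$, consider a cell $(j,k)$ with bounded intervals and write $x_{jk,t}=m_{jk,t}+\Delta_t$, where $|\Delta_t|\le d_{jk,t}$. The function $s(\cdot)$ is a seminorm, and
\[
\bar\Delta+zs(\Delta)\le\sqrt{1+z^2}\,\big[\bar\Delta^2+s^2(\Delta)\big]^{1/2}=\Big[\frac{1+z^2}T\sum_t\Delta_t^2\Big]^{1/2}.
\]
Therefore $\bar x_{jk}+zs(x_{jk})\le x^+_{jk}$. This inequality is trivial for the other cells.

Let $E_2$ be the event that $x_{jk,T+1}\le\bar x_{jk}+zs(x_{jk})$ for all $(j,k)$. Under Assumption A.3, it contains the event $\{f_{T+1}\le\bar f+zs(f)\}$, so $P[E_2]\ge1-\alpha_T(z)$. Without Assumption A.3, the series $x_{jk}$ with the same $j$ are stationary Gaussian sequences that differ by constants. There are then at most $J$ distinct conditions, and $P[E_2]\ge1-J\alpha_T(z)$.

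On $E_1\cap E_2$, we have $F_{jk}(f_{T+1})\le F_{jl}(f_{T+1})\le\Phi(x^+_{jl})$ for all $l\le k$, and hence $F_{jk}(f_{T+1})\le F^+_{jk}$. This event is determined by the factor path and the panel up to date $T$. Given these variables, the new ratings are independent, and each is stochastically smaller than under $F^+$. Since the $\ell_i$ are nondecreasing, the conditional probability of $\{\mathcal L>\mathcal C\}$ is at most $\epsilon$ on $E_1\cap E_2$. Adding the three error probabilities gives both bounds.

By Hoeffding's inequality, each Clopper--Pearson interval lies within a distance
\[
\big[\log\big(2J(K-1)T/\epsilon\big)/(2n_{j,t-1})\big]^{1/2}
\]
of the observed frequency. Under the stated condition, its endpoints converge in probability to $F_{jk}(f_t)\in(0,1)$. Then $x^+_{jk}$ converges to $\bar x_{jk}+zs(x_{jk})$. This limit is decreasing in $k$, so the minimum in step ii) does not alter it. \hfill$\square$

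\subsection{Proof of Proposition 4}

Let $k=\lfloor\alpha_0\tau\rfloor$. Call a date $t$ marked if $x_t>q_t$ and if the same inequality holds at fewer than $k$ of the $\tau-1$ preceding dates. Among $\tau$ consecutive dates at most $k$ are marked, since the last of $k+1$ marked dates would be preceded by $k$ exceedances within $\tau-1$ dates.

By stationarity, the date $T+1$ is marked with probability at most $k/\tau\le\alpha_0$. If $x_{T+1}>q$, then either this date is marked or $x_{T+1}>\bar x+zs$. The total probability is at most $\alpha_0+(\alpha-\alpha_0)=\alpha$.

Under the additional conditions, the ergodic theorem shows that the frequency of exceedances in the backtest converges in probability to $P[x_t>q_t]<\alpha_0$. This proves the second claim. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{BS} \textsc{Bakirov, N. K.}, and \textsc{G. J. Sz\'ekely} (2006). \textit{Student's t-Test for Gaussian Scale Mixtures}, Journal of Mathematical Sciences, 139, 6497--6505.
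\bibitem{BP} \textsc{Barber, R. F.}, and \textsc{A. Pananjady} (2025). \textit{Predictive Inference for Time Series: Why Is Split Conformal Effective Despite Temporal Dependence?}, arXiv:2510.02471.
\bibitem{BNC} \textsc{Barndorff-Nielsen, O. E.}, and \textsc{D. R. Cox} (1996). \textit{Prediction and Asymptotics}, Bernoulli, 2, 319--340.
\bibitem{CP} \textsc{Clopper, C. J.}, and \textsc{E. S. Pearson} (1934). \textit{The Use of Confidence or Fiducial Limits Illustrated in the Case of the Binomial}, Biometrika, 26, 404--413.
\bibitem{Cr} \textsc{Craig, J. W.} (1991). \textit{A New, Simple and Exact Result for Calculating the Probability of Error for Two-Dimensional Signal Constellations}, Proceedings of IEEE MILCOM, 571--575.
\bibitem{DGJB} \textsc{Djogbenou, A.}, \textsc{Gouri\'eroux, C.}, \textsc{Jasiak, J.}, and \textsc{M. Bandehali} (2021). \textit{Composite Likelihood for Stochastic Migration Model with Unobserved Factor}, arXiv:2109.09043.
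\bibitem{Du} \textsc{Duncan, T. E.} (1970). \textit{On the Calculation of Mutual Information}, SIAM Journal on Applied Mathematics, 19, 215--220.
\bibitem{Fi} \textsc{Fisher, R. A.} (1935). \textit{The Fiducial Argument in Statistical Inference}, Annals of Eugenics, 6, 391--398.
\bibitem{FW} \textsc{Frei, C.}, and \textsc{M. Wunsch} (2018). \textit{Moment Estimators for Autocorrelated Time Series and Their Application to Default Correlations}, Journal of Credit Risk, 14, 1--29.
\bibitem{GG05} \textsc{Gagliardini, P.}, and \textsc{C. Gouri\'eroux} (2005). \textit{Stochastic Migration Models with Application to Corporate Risk}, Journal of Financial Econometrics, 3, 188--226.
\bibitem{GG14} \textsc{Gagliardini, P.}, and \textsc{C. Gouri\'eroux} (2014). \textit{Efficiency in Large Dynamic Panel Models with Common Factors}, Econometric Theory, 30, 961--1020.
\bibitem{GT} \textsc{Gerrard, R.}, and \textsc{A. Tsanakas} (2011). \textit{Failure Probability under Parameter Uncertainty}, Risk Analysis, 31, 727--744.
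\bibitem{GC} \textsc{Gibbs, I.}, and \textsc{E. Cand\`es} (2021). \textit{Adaptive Conformal Inference under Distribution Shift}, Advances in Neural Information Processing Systems, 34.
\bibitem{IM} \textsc{Ibragimov, R.}, and \textsc{U. K. M\"uller} (2010). \textit{t-Statistic Based Correlation and Heterogeneity Robust Inference}, Journal of Business and Economic Statistics, 28, 453--468.
\bibitem{KS} \textsc{Kabaila, P.}, and \textsc{K. Syuhada} (2008). \textit{Improved Prediction Limits for AR(p) and ARCH(p) Processes}, Journal of Time Series Analysis, 29, 213--223.
\bibitem{MW} \textsc{M\"uller, U. K.}, and \textsc{M. W. Watson} (2016). \textit{Measuring Uncertainty about Long-Run Predictions}, Review of Economic Studies, 83, 1711--1740.
\bibitem{PS} \textsc{Pitera, M.}, and \textsc{T. Schmidt} (2018). \textit{Unbiased Estimation of Risk}, Journal of Banking and Finance, 91, 133--145.
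\bibitem{PP} \textsc{Preinerstorfer, D.}, and \textsc{B. M. P\"otscher} (2016). \textit{On Size and Power of Heteroskedasticity and Autocorrelation Robust Tests}, Econometric Theory, 32, 261--358.
\bibitem{Ta} \textsc{Tarashev, N.} (2010). \textit{Measuring Portfolio Credit Risk Correctly: Why Parameter Uncertainty Matters}, Journal of Banking and Finance, 34, 2065--2076.
\bibitem{Va} \textsc{Vasicek, O.} (1991). \textit{Limiting Loan Loss Probability Distribution}, KMV Corporation.
\end{thebibliography}

\end{document}
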